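\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\lt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ac}{A^\star}
\newcommand{\xc}{X^\star}
\newcommand{\tr}{\operatorname{tr}}

\title{The Sharp Threshold for Recovering Planted Clique Covers\\ with the Lov\'asz Theta Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $k$ disjoint cliques of size $m$ and add every other edge independently with probability $p$. Hou, Soh and Varvitsiotis proved that the semidefinite program defining the Lov\'asz theta function recovers the cliques when $p\lesssim 1/k^2$ and $m\gtrsim k^4\log n$, where $n=km$. We find the sharp threshold, for every $k\ge2$ and every $p$, assuming only that $m\ge(\log n)^7$. It is given by an explicit function $\Psi$ defined through the semicircle law. If $k/m\ge(1+\eps)\Psi(p)$, recovery fails with high probability. If $k/m\le(1-\eps)\Psi(p)$, the planted cover is the unique optimum with probability $\exp(-n(k-1)p^m)+o(1)$, and the only obstruction is a vertex adjacent to all of a second clique. For $k=m$, recovery of the cover and recovery of its size both have their threshold at $p=1/2$, which proves two conjectures of Hou, Soh and Varvitsiotis. We also improve their deterministic sparsity condition from $c\lesssim1/k^2$ to $c<1/(k+1)$, for arbitrary clique sizes. The value $c=1/k$ does not suffice.
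\end{abstract}

\noindent\emph{Keywords}: clique cover, planted coloring, Lov\'asz theta function, semidefinite programming, exact recovery, phase transition

\section{Introduction}

A clique cover of a graph $G$ is a partition of its vertex set $\V$ into cliques, that is, a proper coloring of the complement of $G$. Finding a smallest cover is NP-hard, but on a random graph built around a hidden cover, a convex relaxation may return that cover exactly. Hou, Soh and Varvitsiotis~\cite{HSV} showed that the Lov\'asz theta function does so when the noise is sufficiently sparse. This paper answers the question that their work leaves open: \emph{exactly how much noise can the theta function tolerate?}

\paragraph{The planted model.} Fix a partition $\cc_1,\ldots,\cc_k$ of a set $\V$ of $n$ vertices, with $k\ge2$. In a \emph{planted clique cover instance}, every $\cc_l$ is a clique, and pairs from different cliques are adjacent independently with probability $p\in(0,1)$. We write $q=1-p$. All parameters may depend on $n$, and ``with high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

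\paragraph{The theta function.} Let $J$ be the all-ones matrix. As in~\cite{HSV}, we use the following form of Lov\'asz's function~\cite{Lov,Knuth}:
\begin{equation}\tag{P}\label{P}
\lt(G)=\min_{t,\,A=A^T}\big\{\,t\;:\;X:=tI+A-J\succeq0,\quad A_{uv}=0\text{ unless $uv$ is an edge}\,\big\}.
\end{equation}
The planted cover gives the feasible point $t=k$, $\ac=k\sum_l\bone_{\cc_l}\bone_{\cc_l}^T-kI$, and we set $\xc=kI+\ac-J$. We say that \emph{weak recovery} holds if $\lt(G)=k$, and that \emph{strong recovery} holds if $(\ac,k)$ is the unique optimal solution of \eqref{P}.

\paragraph{Related work.} The closest result is the main theorem of~\cite{HSV}. With
\[
c_*=\min\Big\{\frac14\Big(\frac{\min_l1/|\cc_l|}{\sum_l1/|\cc_l|}\Big)^2,\frac1{100}\Big\}\le\frac1{4k^2},
\]
it states that for $p<c_*$ strong recovery fails with probability at most $\sum_l(n-|\cc_l|)e^{-2|\cc_l|(c_*-p)^2}$. After experiments with $k$ cliques of size $k$, the authors conjecture that there is a phase transition as $k\to\infty$, and that the transitions for weak and strong recovery coincide~\cite[Section 7.2]{HSV}.

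The complement of a planted instance is a random graph with a planted coloring. Algorithms for this model and its semirandom variants include those of Alon and Kahale~\cite{AK} and Feige and Kilian~\cite{FK}. For classes of size $m$, Coja-Oghlan~\cite{CO07} uses semidefinite programming to find an optimal coloring when $qm\ge\max\{(1+\eps)\log n,Ck\}$, with $C$ a large constant. Other relaxations are analyzed up to constant factors by Ames and Vavasis~\cite{AV} and by Chen and Xu~\cite{CX}. For relaxations of the assortative block model that take the community sizes as input, sharp thresholds are known for $k=o(\log n)$~\cite{HWX,ABKK} and, by recent work of Guo, Fang and Lu~\cite{GFL}, for $k\asymp\log n$. None of these results locates the threshold of \eqref{P}.

For the unplanted graph $G(n,p)$, the order of $\lt$ was found by Juh\'asz~\cite{Juh} and Coja-Oghlan~\cite{CO05}. Sharp constants for sparse graphs were obtained with non-backtracking walks in~\cite{BKM,BT}. Potechin and Xu~\cite{PX} recently proved that $\lt(G(n,1/2))=(1+o(1))\sqrt n$, and Section~\ref{sec:witness} adapts their construction. Such estimates concern the approximate optimal value. Recovery requires an exactly optimal dual solution with a prescribed kernel.

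\paragraph{The recovery threshold.} Let $\sigma$ be the semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. The integral $\int x(x-s)_+\,d\sigma$ decreases strictly from $1$ to $0$ as $s$ runs through $[-2,2]$. We may therefore define
\begin{equation}\label{eq:psi}
\Psi(p)=\frac{\int(s-x)_+\,d\sigma(x)}{\int(x-s)_+\,d\sigma(x)},\qquad\text{where $s$ solves}\quad\int x(x-s)_+\,d\sigma(x)=p.
\end{equation}
The function $\Psi$ is continuous and strictly decreasing. Replacing $s$ by $-s$ replaces $p$ by $1-p$. As $p\to0$, the numerator tends to $2$ and the denominator is asymptotic to $p/2$. Hence
\begin{equation}\label{eq:psiprop}
\Psi(p)\Psi(1-p)=1,\qquad\Psi(\tfrac12)=1,\qquad\Psi(p)\sim\frac4p\ \ (p\to0),\qquad\Psi(p)\sim\frac q4\ \ (p\to1).
\end{equation}
Call a vertex \emph{movable} if it is adjacent to all of a planted clique other than its own. Moving it gives a second cover with at most $k$ cliques, so a movable vertex rules out strong recovery.

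\begin{result}\label{res:main}
Fix $\eps\in(0,1)$ and $c_0>0$. Let $G$ be a planted clique cover instance with $k\ge2$ cliques of size $m$, where $n=km\to\infty$ and $m\ge(\log n)^7$.
\begin{itemize}
\item[(i)] Suppose $k\le(1-\eps)\Psi(p)\,m$. Then w.h.p.\ strong recovery holds if and only if there is no movable vertex, and
\[
\PP(\text{strong recovery})=\exp\big(-n(k-1)p^m\big)+o(1).
\]
If also $k\ge c_0\log n$, then weak recovery holds w.h.p.
\item[(ii)] Suppose $k\ge(1+\eps)\Psi(p)\,m$. Then strong recovery fails w.h.p. If also $k\ge c_0\log n$, then $\lt(G)<k$ w.h.p.
\end{itemize}
\end{result}

For $k=m$ and fixed $p$, both kinds of recovery hold w.h.p.\ if $p<1/2$ and fail w.h.p.\ if $p>1/2$. This proves the two conjectures of~\cite{HSV}. More generally, \eqref{eq:psiprop} shows that the two thresholds coincide once $k\ge(\frac14+\eps)\log n$. For $c_0\log n\le k\le(\frac14-\eps)\log n$ they differ: weak recovery begins at $qm\sim4k$ and strong recovery at $qm\sim\log n$.

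The sufficient condition carries over to cliques of different sizes.

\begin{corollary}\label{cor:unequal}
Let the planted cliques have arbitrary sizes, the smallest being $m$, where $m\to\infty$ and $m\ge(\log km)^7$. If $k\le(1-\eps)\Psi(p)m$ and $nkp^m\to0$, then strong recovery holds w.h.p.
\end{corollary}

This includes every case in which the failure bound of~\cite{HSV} tends to zero, since that forces $p<1/100$, $m\to\infty$ and $m\ge8k^4\log(n/2)$.

Our second result is deterministic. Following~\cite{HSV}, a graph with clique cover $\cc_1,\ldots,\cc_k$ has the \emph{$c$-sparse clique cover ($c$-SCC) property} if, for every $l$, each vertex outside $\cc_l$ has at most $c|\cc_l|$ neighbors in $\cc_l$. It is shown in~\cite{HSV} that $c<c_*$ implies strong recovery.

\begin{result}\label{res:det}
If $G$ has the $c$-SCC property with $c<1/(k+1)$, then strong recovery holds, whatever the clique sizes. For every $k\ge2$ there is a graph with the $(1/k)$-SCC property for which it fails.
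\end{result}

\subsection{Proof Outline}

We construct dual solutions on a large subset of the vertices. Let $U\subseteq\V$ meet every clique, and put $U_l=U\cap\cc_l$. Let $\N\subseteq\R^U$ be the space of vectors that sum to zero on every $U_l$, and let $P$ be the orthogonal projection onto $\N$. The \emph{margins} of a symmetric $U\times U$ matrix $Z$ are the sums $\sum_{u\in U_b}Z_{vu}$, for $v\in U$ and $1\le b\le k$. We call $Z$ a \emph{certificate on $U$} if, for some $\kappa>0$,
\begin{align}
&Z_{uv}=0&&\text{for every edge $uv$ of $G[U]$},\label{c1}\\
&\textstyle\sum_{u\in U_b}Z_{vu}=\kappa/|U_a|&&\text{for all $a,b$ and all $v\in U_a$},\label{c2}\\
&x^TZx>0&&\text{for all nonzero $x\in\N$}.\label{c3}
\end{align}

\paragraph{Step 1: From certificates to uniqueness.} A certificate determines every optimal solution on $U$, and a local rule propagates this to further vertices (Section~\ref{sec:unique}). This lets us discard atypical vertices. Result~\ref{res:det} follows from a certificate on all of $\V$ (Section~\ref{sec:det}).

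\paragraph{Step 2: A witness for the noise.} Ignoring the cliques, we look for a matrix $S\succeq-I$ with zero diagonal that equals $-1/m$ on the edges of $G(n,p)$. A multiple of the centered adjacency matrix achieves this only up to $k/m\approx q/(4p)$. A nonlinear construction reaches $\Psi(p)$ (Section~\ref{sec:witness}).

\paragraph{Step 3: Correcting the margins.} Condition \eqref{c2} consists of about $nk$ equations, which must be satisfied exactly at a cost of $o(1)$ in the smallest eigenvalue. If $p$ is bounded away from one, we do this by repeated random thinning of the noise (Section~\ref{sec:dense}). If $p\to1$, a vertex may have very few non-neighbors in some clique. We then pass to a core and average many independent network flows (Section~\ref{sec:sparse}).

\paragraph{Step 4: The threshold.} In Section~\ref{sec:final} we show that the local rule reaches every vertex unless some vertex is movable. The converse follows by applying Step 2 to the complementary graph.

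\paragraph{Notation and tools.} We use the same letter for a graph and its adjacency matrix. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants independent of $n$, and $n$ is assumed large. Besides the Chernoff and Hoeffding bounds, we use three standard facts.
\begin{itemize}
\item[(F1)] Let $Y$ be symmetric of order at most $n$, with independent centered entries on and above the diagonal, $|Y_{uv}|\le\lambda$, and $\sum_v\EE Y_{uv}^2\le s^2$ for every $u$. For each $\eta>0$, with probability at least $1-n^{-2}$ we have $\|Y\|\le(2+\eta)s+C_\eta\lambda\sqrt{\log n}$. This follows from \cite[Theorem 4.8]{LHY} by Markov's inequality; see also~\cite{BvH}.
\item[(F2)] Let $f$ be a polynomial of bounded degree in independent Bernoulli variables with a fixed parameter. Then $\|f\|_{L^r}\le C_r\|f\|_{L^2}$ for every $r$~\cite[Chapter 10]{OD}.
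\item[(F3)] Let $y\in\R^N$. With probability at least $1-n^{-4}$, the sum of $h$ coordinates of $y$ sampled without replacement is within $C\big(\|y\|_2\sqrt{(h/N)\log n}+\|y\|_\infty\log n\big)$ of its mean. This is Bernstein's inequality, which applies by \cite[Theorem 4]{Hoe}.
\end{itemize}

\section{Uniqueness of $(\ac,k)$}\label{sec:unique}

The first lemma is a complementary slackness argument of the kind used in~\cite{HSV,GRRSV}.

\begin{lemma}\label{lem:cert}
If there is a certificate on $U$, then $\lt(G)=k$, and every optimal $X$ agrees with $\xc$ on $U\times U$.
\end{lemma}

\begin{proof}
By \eqref{c1} and \eqref{c2}, $\tr Z=\kappa k$ and $\langle Z,J\rangle=\kappa k^2$. If $x=x_0+\sum_ly_l\bone_{U_l}$ with $x_0\in\N$, then \eqref{c2} gives $x^TZx=x_0^TZx_0+\kappa(\sum_ly_l)^2$. So $Z\succeq0$, and its kernel is $\{\sum_ly_l\bone_{U_l}:\sum_ly_l=0\}$.

Let $(t,A)$ be feasible, and let $X_U$ be the restriction of $X$ to $U\times U$. Then $0\le\langle Z,X_U\rangle=\kappa k(t-k)$, so $\lt(G)=k$. If $t=k$, the columns of $X_U$ lie in $\ker Z$. By symmetry, $X_U$ is then constant on every block $U_a\times U_b$. For $a=b$ the constant is the diagonal entry $k-1$. For $a\ne b$ the block contains a non-edge, by \eqref{c1} and \eqref{c2}, so the constant is $-1$.
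\end{proof}

The \emph{closure} of $U$ is obtained by repeatedly adding any vertex that has, in each clique other than its own, a non-neighbor in the current set.

\begin{lemma}\label{lem:closure}
Let $U$ meet every clique. If $X$ is feasible with $t=k$ and agrees with $\xc$ on $U$, then it agrees with $\xc$ on the closure of $U$.
\end{lemma}

\begin{proof}
Write $X$ as the Gram matrix of vectors $x_v$, each of squared length $k-1$. The vertices of $U_l$ share a vector $y_l$, and $\sum_ly_l=0$. If $v\in\cc_a$ has a non-neighbor in every $U_b$ with $b\ne a$, then $\langle x_v,y_a\rangle=-\sum_{b\ne a}\langle x_v,y_b\rangle=k-1$. Hence $x_v=y_a$. Now add $v$ to $U$ and repeat.
\end{proof}

\section{Exact recovery under the $c$-SCC property}\label{sec:det}

\begin{proof}[Proof of Result~\ref{res:det}]
Fix $a<b$, and let $G_{ab}$ be the $\cc_a\times\cc_b$ block of $G$. For a matrix $f$ of this shape, let $(\Pi f)_{uv}$ be the mean of row $u$, plus the mean of column $v$, minus the mean of all entries. Then $\Pi f$ has the same row and column means as $f$.

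Put $\beta=1/(1-2c)$. If the entries of $f$ lie in $[0,\beta]$, then all row and column means of $G_{ab}\circ f$ lie in $[0,c\beta]$. So the entries of $J+\Pi(G_{ab}\circ f)$ lie in $[1-c\beta,1+2c\beta]$, which is contained in $[0,\beta]$ because $c<1/3$. By Brouwer's theorem there is a matrix $f_{ab}$ with entries in $[0,\beta]$ and
\[
f_{ab}=J+\Pi(G_{ab}\circ f_{ab}).
\]
Define a symmetric matrix $Z$ by its blocks
\[
Z_{aa}=\frac{I}{|\cc_a|},\qquad Z_{ab}=\frac{f_{ab}-G_{ab}\circ f_{ab}}{|\cc_a||\cc_b|}\quad(a<b).
\]
Condition \eqref{c1} is clear. The numerator of $Z_{ab}$ has all row and column means equal to one, so \eqref{c2} holds with $U=\V$ and $\kappa=1$.

Let $x=(x_1,\ldots,x_k)\in\N$, and put $y_a=\|x_a\|/\sqrt{|\cc_a|}$. The matrix $f_{ab}$ is a function of the row plus a function of the column, so $x_a^Tf_{ab}x_b=0$. The norm of a matrix is at most the geometric mean of its largest absolute row and column sums, so $\|G_{ab}\circ f_{ab}\|\le c\beta\sqrt{|\cc_a||\cc_b|}$. Therefore
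\[
x^TZx\ge\sum_ay_a^2-c\beta\sum_{a\ne b}y_ay_b\ge\big(1-(k-1)c\beta\big)\sum_ay_a^2.
\]
The last factor in parentheses is positive exactly when $c<1/(k+1)$. Lemma~\ref{lem:cert} now gives strong recovery.

For the second claim, join two points of a $k\times k$ grid if they share a row or a column. The rows form a cover with the $(1/k)$-SCC property, and the columns form another cover with $k$ cliques.
\end{proof}

\section{A witness for the noise graph}\label{sec:witness}

In this section $G\sim G(n,p)$ has no planted cliques, and $d=np$.

\begin{theorem}\label{thm:witness}
Fix $\eps\in(0,1)$. Suppose $p\to p_0\in[0,1)$ and $d=\Omega(\log^2n)$. Then w.h.p.\ there are a set $U$ with $|\V\setminus U|\le nd^{-3/4}$ and a symmetric $U\times U$ matrix $S$ with zero diagonal such that
\[
S_{uv}=-\sqrt{(1-\eps)\Psi(p)/n}\quad\text{for every edge $uv$ of $G[U]$},
\]
and moreover $S\succeq-I$, $\|S\|\le d^{1/100}$ and $\max_{u,v}|S_{uv}|\le Cd^{-1/3}$.
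\end{theorem}

We apply a nonnegative polynomial to a recursively defined combination of graph matrices. This scheme, the shapes involved, and their relation to Chebyshev polynomials are due to Potechin and Xu~\cite{PX} for $p=1/2$. For $p\to0$ it reduces to a construction close to those of~\cite{BKM,BT}. We need all densities as well as entrywise bounds, so we give a complete proof. A final random thinning makes the sharp norm estimates of~\cite{PX} unnecessary.

\subsection{Choosing the polynomial}

Let $h_0=1$, $h_1=x$ and $h_{j+1}=xh_j-h_{j-1}$. These Chebyshev polynomials are orthonormal for $\sigma$.

\begin{lemma}\label{lem:poly}
For $p,\delta\in(0,1)$ there is a polynomial $\varphi=1+\sum_{j\ge1}c_jh_j$, nonnegative on $\R$, with $0<c_1\le2$ and
\[
\frac{c_1^2}p-\sum_{j\ge1}c_j^2\ge(1-\delta)\Psi(p),\qquad p\sum_{j\ge1}jc_j^2<c_1^2.
\]
\end{lemma}

\begin{proof}
All integrals are taken with respect to $\sigma$. Write $\partial\varphi(x,y)=(\varphi(x)-\varphi(y))/(x-y)$. The generating function $\sum_jh_j(x)z^j=(1-xz+z^2)^{-1}$ gives $\partial h_j=\sum_{i<j}h_i(x)h_{j-1-i}(y)$. Hence $c_1=\int x\varphi=\iint\partial\varphi$ and $\sum_jjc_j^2=\iint(\partial\varphi)^2$. The two required inequalities thus take the homogeneous form
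\begin{equation}\label{eq:homog}
\frac1p\Big(\int x\varphi\Big)^2-\int\varphi^2+\Big(\int\varphi\Big)^2\ge(1-\delta)\Psi(p)\Big(\int\varphi\Big)^2,\qquad p\iint(\partial\varphi)^2<\Big(\int x\varphi\Big)^2.
\end{equation}
Let $\varphi_0=(x-s)_+$, with $s$ as in \eqref{eq:psi}. Mollify $\varphi_0$, add a small positive constant, approximate the square root in $C^1[-2,2]$ by a polynomial, and square. This gives nonnegative polynomials that converge to $\varphi_0$ uniformly on $[-2,2]$, with bounded Lipschitz constants there. All the integrals above converge, so it suffices to check that $\varphi_0$ satisfies \eqref{eq:homog} strictly.

Put $\alpha=\int\varphi_0$. Then $\int x\varphi_0=p$, $\int\varphi_0^2=p-s\alpha$ and $\int(s-x)_+=s+\alpha$. So the left side of the first inequality equals $s\alpha+\alpha^2=\Psi(p)\alpha^2$. Next, $0\le\partial\varphi_0\le1$, with both inequalities strict on a set of positive measure. So $\iint(\partial\varphi_0)^2<\iint\partial\varphi_0=p$, which gives the second inequality. Finally, normalize to $\int\varphi=1$. Then $c_1=\int x\varphi\le2$.
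\end{proof}

\subsection{A product rule}

For $u\ne v$ let $\xi_{uv}=(p-G_{uv})/\sqrt{pq}$, and let $\xi_{vv}=0$. The off-diagonal entries have mean zero, equal $-\sqrt{q/p}$ on edges, and satisfy
\begin{equation}\label{eq:square}
\xi_{uv}^2=1+\frac{p-q}{\sqrt{pq}}\,\xi_{uv}.
\end{equation}

We define two families of graphs with an ordered pair of terminals, called \emph{cells} and \emph{words}. A single edge is a cell, denoted by $\iota$. A word $w=\tau_1\cdots\tau_j$ of length $j$ consists of $j$ cells joined in series. If $j\ge2$, adding the edge between the terminals of $w$ produces a cell $[w]$. Exchanging the terminals of a cell $\tau$ gives a cell $\tau^*$.

By induction, a cell remains connected when any one vertex is deleted. So the cut vertices of a word are exactly the junctions between its cells. Another induction then shows that different expressions give non-isomorphic two-terminal graphs, and that only the identity automorphism fixes both terminals.

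For a word $w$ with $N(w)+1$ vertices, define
\[
M_w(u,v)=n^{-N(w)/2}\sum_\pi\ \prod_{xy\in E(w)}\xi_{\pi(x)\pi(y)},
\]
where $\pi$ runs over the injections into $\V$ that send the terminals to $u$ and $v$. For the empty word, put $M_w=I$. For nonempty $w$, the diagonal of $M_w$ vanishes and $\EE M_w(u,v)^2\le C/n$. Also
\[
M_\iota=\xi/\sqrt n,\qquad M_{[w]}=\xi\circ M_w,\qquad M_\tau^T=M_{\tau^*}.
\]

\begin{lemma}\label{lem:product}
For a cell $\tau$ and a word $w=\tau_1w'$ with first cell $\tau_1$,
\[
\EE\big\|M_\tau M_w-M_{\tau w}-\bone\{\tau_1=\tau^*\}M_{w'}\big\|_F^2\le C_{\tau,w}\,(pq)^{-|E(\tau)|}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ have terminals $u,z$, let $w$ have terminals $z,v$, and put $N=N(\tau)+N(w)$. Split $M_\tau M_w$ according to which vertices of $\tau$ and $w$ coincide, and expand each doubled edge by \eqref{eq:square}. This gives boundedly many terms. Each is $n^{-N/2}$ times a sum over the injections of a simple graph $\Gamma$ with terminals $u,v$ (possibly equal), times a coefficient whose square is at most $(pq)^{-|E(\tau)|}$.

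Let $K\ni z$ be the set of common vertices, so that $\Gamma$ has $N+2-|K|$ vertices. Call a vertex \emph{dead} if it is isolated in $\Gamma$ and is neither $u$ nor $v$. All edges at a dead vertex were doubled. So a dead vertex lies in $K$, as do all its neighbors in $\tau$ and in $w$. Call the other vertices of $K$ \emph{live}.

Two injections contribute to the expected squared Frobenius norm only if they agree on $u,v$ and have the same image edge set. Given the first, there are $O(n^{\#\mathrm{dead}})$ choices for the second. Apart from its coefficient, the term therefore has expected squared norm
\[
O\big(n^{-N}\,n^{N+2-|K|}\,n^{\#\mathrm{dead}}\big)=O\big(n^{2-\#\mathrm{live}}\big).
\]
So terms with at least two live vertices satisfy the claimed bound. The term with $K=\{z\}$ is $M_{\tau w}$.

In any remaining term, some vertex is dead and at most one is live. Since $\tau$ is connected and $u$ is not dead, there is exactly one live vertex $y$. The dead set is closed under adjacency in $\tau-y$ and in $w-y$. As $\tau-y$ is connected, the dead set is $V(\tau)\setminus\{y\}$, and so $y=u$. In particular, every edge of $\tau$ was doubled and removed.

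The edge $uz$ of $\tau$ is thus an edge of $w$, so $u$ lies in $\tau_1$. If $u$ were not a terminal of $\tau_1$, then $w-u$ would be connected and would contain $v$, making $v$ dead. So $u$ is the second terminal of $\tau_1$. The dead set is connected in $w-u$, so it is the component of $z$, namely $\tau_1-u$. Hence $\tau$ is identified with $\tau_1$, with the terminals exchanged. There is exactly one such term if $\tau_1=\tau^*$, and none otherwise. Summing over the $N(\tau)$ dead vertices shows that it equals $(1+O(1/n))M_{w'}$.
\end{proof}

Let $x=(x_\tau)$ be a finitely supported unit vector indexed by cells, with $x_{\tau^*}=x_\tau$. Define the symmetric matrices
\[
Q=\sum_\tau x_\tau M_\tau,\qquad W_j=\sum_{\tau_1,\ldots,\tau_j}x_{\tau_1}\cdots x_{\tau_j}M_{\tau_1\cdots\tau_j},
\]
so that $W_0=I$ and $W_1=Q$. For $j\ge1$ we have $QW_j=W_{j+1}+W_{j-1}+R_j$, where $R_j$ is a finite combination of the errors in Lemma~\ref{lem:product}. Comparing with the recursion for $h_j$ gives
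\begin{equation}\label{eq:cheb}
h_j(Q)-W_j=\sum_{i=1}^{j-1}h_{j-1-i}(Q)R_i.
\end{equation}

\subsection{An approximate witness}

\begin{lemma}\label{lem:approx}
Fix $\delta\in(0,1)$. Suppose that $p$ is fixed, or that $p\to0$ and $d=\Omega(\log^2n)$. There is a number $\gamma>0$ with $(1-\delta)\Psi(p)\le\gamma^2\le4/p$ for which the following holds w.h.p. There are a matrix $\Phi\succeq0$ with $\|\Phi\|\le d^{1/200}$ and a set $U$ with $|\V\setminus U|\le nd^{-3/4}$ such that every $v\in U$ satisfies
\begin{equation}\label{eq:approx}
\Phi_{vv}\le1+\delta,\qquad\max_{u\ne v}|\Phi_{uv}|\le d^{-1/3},\qquad\sum_uG_{uv}\Big(\Phi_{uv}+\frac\gamma{\sqrt n}\Big)^2\le\delta^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof for fixed $p$]
Write $Y\prec y$ if $\PP(|Y|>n^ay)\le n^{-b}$ for all fixed $a,b>0$ and large $n$. Every matrix below is equivariant under permutations of $\V$, and its entries are polynomials of bounded degree in $\xi$. Call such a matrix $R$ \emph{negligible} if $\EE\|R\|_F^2\le n^{o(1)}$. By symmetry and (F2), its off-diagonal entries are then $\prec n^{-1}$, its rows have norm $\prec n^{-1/2}$, and $\|R\|_F\prec1$.

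The matrices $R_i$ are negligible, and for $j\ge1$ the entries of $W_j$ are $\prec n^{-1/2}$. The roots of $h_j$ lie in $[-2,2]$. So if $\|Q\|\ge4$, then \eqref{eq:cheb} gives, for $j\ge2$,
\[
2^{-j}\|Q\|^j\le\|h_j(Q)\|\le\|W_j\|_F+C\|Q\|^{j-2}\max_{i<j}\|R_i\|_F.
\]
Thus $\|Q\|\prec n^{1/(2j)}$ for every $j$, that is, $\|Q\|\prec1$. All our matrices are deterministically bounded by a power of $n$, so \eqref{eq:cheb} now shows that $h_j(Q)-W_j$ is negligible.

Take $\varphi$ from Lemma~\ref{lem:poly}, and put $b_j=\sqrt{p/q}\,c_j/c_1$ for $j\ge2$. The second inequality of that lemma gives $\theta:=\sum_{j\ge2}jb_j^2<1$. Put $a=(1-\sum_{j\ge2}b_j^2)^{1/2}$. Let $x^{(0)}$ be the indicator of $\iota$, and define
\[
x^{(t+1)}_\iota=a,\qquad x^{(t+1)}_{[\tau_1\cdots\tau_j]}=b_j\,x^{(t)}_{\tau_1}\cdots x^{(t)}_{\tau_j}.
\]
These are finitely supported unit vectors, invariant under $\tau\mapsto\tau^*$. The associated matrices satisfy
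\begin{equation}\label{eq:iter}
Q^{(t+1)}=\xi\circ\Big(\frac a{\sqrt n}J+\sum_{j\ge2}b_jW_j^{(t)}\Big).
\end{equation}
The inner products $\rho_t=\langle x^{(t)},x^{(t+1)}\rangle$ obey $\rho_{t+1}=a^2+\sum_jb_j^2\rho_t^j$, so $1-\rho_{t+1}\le\theta(1-\rho_t)$. Fix $t$ so large that $c_1\|x^{(t)}-x^{(t+1)}\|\le\delta/2$. Let $U=\V$ and
\[
\Phi=\varphi(Q^{(t)})=I+c_1Q^{(t)}+\sum_{j\ge2}c_jW_j^{(t)}+R,
\]
where $R$ is negligible. Then $\Phi\succeq0$, $\|\Phi\|\prec1$, and the first two bounds in \eqref{eq:approx} hold w.h.p.\ for all $v$.

Put $\gamma=c_1a\sqrt{q/p}$. Then $\gamma^2=c_1^2/p-\sum_{j\ge1}c_j^2$, which lies in the required range. On an edge $uv$ we have $\xi_{uv}=-\sqrt{q/p}$, so \eqref{eq:iter} gives
\[
\Phi_{uv}+\gamma/\sqrt n=c_1\big(Q^{(t)}-Q^{(t+1)}\big)_{uv}+R_{uv}.
\]
The squared row norms of $Q^{(t)}-Q^{(t+1)}$ are the diagonal entries of its square. By Lemma~\ref{lem:product}, they differ from $\|x^{(t)}-x^{(t+1)}\|^2$ by the diagonal entries of a negligible matrix. This gives the third bound.
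\end{proof}

\begin{proof}[Proof for $p\to0$]
Take $Q=M_\iota$, so that $W_j$ is a sum over self-avoiding paths of length $j$. Let $\varphi=1+\sum_{j\ge1}c_jh_j$ be proportional to a high even power of $2+x$, so that $2-\delta\le c_1\le2$. Put $\Phi=\varphi(Q)$ and $\gamma=c_1\sqrt{q/p}$. By \eqref{eq:psiprop}, $\gamma$ is in the required range. By (F1), $\|Q\|\le3$ w.h.p., and then $\|\Phi\|\le C$.

Let $D_j=h_j(Q)-W_j$ for $j\le\deg\varphi$. Lemma~\ref{lem:product} gives $\EE\|R_i\|_F^2\le Cn/d$, so w.h.p.\ $\|D_j\|_F^2\le nd^{-9/10}$ by \eqref{eq:cheb}. Hence all but $nd^{-4/5}$ rows of $D_j$ have norm at most $d^{-1/20}$.

We need two moment estimates. Consider a product of $2h$ entries of $Q$ whose index pairs form a connected multigraph on a fixed vertex $v$ and $t$ other vertices. Its expectation vanishes unless each edge occurs at least twice. Suppose there are $e\ge t$ distinct edges. Since $\EE Q_{xy}^2=1/n$ and $|Q_{xy}|\le2/\sqrt d$, the expectations summed over all labelings of the $t$ vertices are at most
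\begin{equation}\label{eq:count}
Cn^{t-e}d^{\,e-h}=Cp^{e-t}d^{\,t-h}\le Cd^{\,t-h}
\end{equation}
in absolute value.

First, $\sum_{u\ne v}((Q^j)_{uv})^{12}$ is a sum over twelve walks from $v$ to $u$, so $h=6j$. Take a spanning tree of their union, and delete a tree edge that separates $u$ from $v$. The resulting cut is crossed at least twelve times. The other $t-1$ tree edges do not cross it, and each is used at least twice. So $t\le6j-5$, and the expectation is $O(d^{-5})$. By Markov's inequality, $\max_{u\ne v}|\Phi_{uv}|>d^{-1/3}$ with probability $O(1/d)$.

Second, for $j\ge2$ let $Y_{j,v}=\sum_uQ_{uv}W_j(u,v)^2$. A term of $Y_{j,v}^2$ consists of edges $uv$ and $u'v$, two paths from $v$ to $u$, and two paths from $v$ to $u'$, so $h=2j+1$. The paths have $4(j-1)$ internal positions, and each vertex other than $v,u,u'$ must occupy at least two. If $u=u'$, this gives $t\le2j-1$. If $u\ne u'$, then the edge $uv$ must lie on a path to $u'$. So $u$ occupies an internal position, and likewise $u'$, and again $t\le2j-1$. By \eqref{eq:count}, $\EE Y_{j,v}^2=O(d^{-2})$. So $|Y_{j,v}|>d^{-11/20}$ with probability $O(d^{-9/10})$.

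Let $U$ consist of the vertices that are not exceptional in any of these three ways, for any $j\le\deg\varphi$. By Markov's inequality, $|\V\setminus U|\le nd^{-3/4}$ w.h.p. Let $v\in U$. Then $\Phi_{vv}=1+o(1)$, and row $v$ of $W_j=h_j(Q)-D_j$ has bounded norm. For $j\ge2$,
\[
\sum_uG_{uv}W_j(u,v)^2=p\sum_uW_j(u,v)^2-\sqrt{dq}\;Y_{j,v}=o(1).
\]
On edges, $\Phi_{uv}+\gamma/\sqrt n=\sum_{j\ge2}c_j(W_j+D_j)_{uv}$, so \eqref{eq:approx} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:witness}}

To \emph{thin} a graph $G'$ at rate $\eta$ is to delete each edge independently with probability $\eta$. The associated \emph{multiplier} is the symmetric matrix $\zeta$ that equals $1$ on surviving edges, $1-1/\eta$ on deleted edges, and $0$ elsewhere. Given $G'$, its entries above the diagonal are independent and centered, with $|\zeta_{uv}|\le1/\eta$ and $\EE\zeta_{uv}^2\le G'_{uv}/\eta$.

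If $p_0>0$, let $p'$ be a constant slightly larger than $p_0$. If $p_0=0$, let $p'/p$ be a constant slightly larger than $1$. In both cases we can arrange that $\Psi(p')\ge(1-\eps/4)\Psi(p)$. Generate $G$ by thinning $G'\sim G(n,p')$ at the rate $\eta=1-p/p'$, which is bounded away from zero.

Apply Lemma~\ref{lem:approx} to $G'$, restrict to $U$, and let $S'$ be the off-diagonal part of
\[
\Phi-\zeta\circ\big(\Phi+\gamma J/\sqrt n\big).
\]
Then $S'_{uv}=-\gamma/\sqrt n$ on the edges of $G[U]$, and all entries of $S'$ are $O(d^{-1/3})$. By (F1) and \eqref{eq:approx}, w.h.p.\ the subtracted matrix has norm at most $3\delta/\sqrt\eta+Cd^{-1/3}\sqrt{\log n}\le4\delta/\sqrt\eta$. So $S'\succeq-(1+\delta+4\delta/\sqrt\eta)I$ and $\|S'\|\le d^{1/100}$. Finally, let $S$ be $S'$ multiplied by
\[
\frac{\sqrt{(1-\eps)\Psi(p)}}\gamma\le\Big(\frac{1-\eps}{(1-\delta)(1-\eps/4)}\Big)^{1/2}.
\]
If the constant $\delta$ is small enough, this factor is less than one and $S\succeq-I$.\qed

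\section{Certificates when $p$ is bounded away from one}\label{sec:dense}

We return to planted instances with $k$ cliques of size $m\ge(\log n)^7$.

\begin{proposition}\label{prop:dense}
Suppose $p\to p_0<1$ and $k=(1-\eps)\Psi(p)m$. Then w.h.p.\ there is a certificate on a set that omits $o(m)$ vertices of each clique.
\end{proposition}

The repeated use of fresh randomness in the proof is modeled on the golfing scheme of Gross~\cite{Gross}.

\begin{proof}
By \eqref{eq:psiprop}, $np\asymp m^2$ and $k=\Omega(\sqrt n)=\Omega(m)$. Put $T=\lceil\log n\rceil$, $\eta=(\log n)^{-2}$ and $p_1=p(1-\eta)^{-T}=(1+o(1))p$. Let $G_1\sim G(n,p_1)$. For $1\le i\le T$, obtain $G_{i+1}$ by thinning $G_i$ at rate $\eta$, with multiplier $\zeta_i$. We generate $G$ by adding to $G_{T+1}$ the cliques of an independent, uniformly random partition into $k$ sets of size $m$. W.h.p.\ all degrees of $G_1$ are $O(m^2)$.

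\paragraph{Choosing the vertex set.} Let $m_0=\lceil m-m^{2/3}\rceil$. Apply Theorem~\ref{thm:witness} to $G_1$ with $\eps/2$, and rescale so that the entries on edges are $-1/m_0$. Since $n=(1-\eps)\Psi(p)m^2$, the scaling factor tends to $\sqrt{(1-\eps)/(1-\eps/2)}\le1-\eps/4$. We obtain a matrix $S$ on a set $U'$, both depending only on $G_1$, with
\[
S\succeq-(1-\eps/5)I,\qquad\|S\|\le\Lambda:=m^{1/40},\qquad\max|S_{uv}|\le\lambda:=Cm^{-2/3}.
\]
Since $\|S\bone\|^2\le\Lambda^2n$, at most $\Lambda^2\sqrt n$ row sums exceed $n^{1/4}$ in absolute value. Remove these vertices from $U'$ and restrict $S$. By Cauchy--Schwarz, every row sum is now at most $2\Lambda^2n^{1/4}$ in absolute value.

The set $U'$ omits a fraction $O(m^{-2/5})$ of $\V$. So w.h.p.\ $|U'\cap\cc_l|\ge m_0$ for every $l$. Choose $U_l\subseteq U'\cap\cc_l$ uniformly of size $m_0$, and put $U=\bigcup_lU_l$. By symmetry, given $G_1$ and the event just described, each $U_l$ is a uniformly random $m_0$-subset of $U'$.

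\paragraph{Margins and diagonal blocks.} We apply (F3) twice, using $\log n\le m^{1/7}$. First, w.h.p., for all $v\in U'$ and all $l$,
\[
\Big|\sum_{u\in U_l}S_{vu}\Big|\le C\Big(\frac{\Lambda^2n^{1/4}}k+\Lambda\sqrt{\frac{\log n}k}+\lambda\log n\Big)\le m^{-1/3}.
\]
Second, w.h.p., for all $u,v\in U'$ and all $l$,
\[
\sum_{w\in U_l}S_{uw}S_{wv}=\frac{m_0}{|U'|}(S^2)_{uv}+O\Big(\lambda\Lambda\sqrt{\frac{\log n}k}+\lambda^2\log n\Big).
\]
The error here is $o(1/m)$. So the block of $S$ on $U_l\times U_l$ has squared norm at most $2\Lambda^2/k+o(1)=o(1)$, uniformly in $l$.

Let $S_1$ be the restriction of $S$ to $U$, with its diagonal blocks set to zero. Then $S_1\succeq-(1-\eps/6)I$, and its margins are at most $m^{-1/3}$ in absolute value.

\paragraph{Shrinking the margins.} Put $r_i=100^{1-i}m^{-1/3}$. Suppose that $S_i$ is determined before $G_i$ is thinned, has zero diagonal blocks, equals $-1/m_0$ on the edges of $G_i$ between different sets $U_l$, and has margins bounded by $r_i$. This holds for $i=1$. Each entry of $S_i-PS_iP$ is a row mean plus a column mean minus the overall mean of its block, so it is at most $3r_i/m_0$ in absolute value. Define
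\[
S_{i+1}=PS_iP+Y_i,\qquad Y_i=\zeta_i\circ(S_i-PS_iP).
\]
Then $S_{i+1}$ has zero diagonal blocks, agrees with $S_i$ on the edges of $G_{i+1}$, and has the same margins as $Y_i$. By Hoeffding's inequality and (F1), with conditional probability $1-O(n^{-2})$ these margins are bounded by
\[
Cr_i(\log n)^{5/2}/\sqrt m\le r_{i+1},
\]
and $\|Y_i\|\le Cr_i\log n$. Compression by $P$ preserves any bound of the form $S_i\succeq-aI$ with $a\ge0$. Since $\sum_ir_i\log n=o(1)$, w.h.p.\ $S_{T+1}\succeq-(1-\eps/7)I$. Its margins are bounded by $r_{T+1}\le n^{-4}$.

\paragraph{Concluding the proof.} W.h.p.\ any two vertices of one clique have at least $q^2m/2$ common non-neighbors in every other clique. So for $a\ne b$, the non-edges between $U_a$ and $U_b$ form a connected bipartite graph. Any row and column sums with the same total are realized by a matrix supported on a spanning tree of this graph, with entries bounded by the sum of their absolute values. We can thus cancel the margins of $S_{T+1}$ by changing entries on non-edges by at most $2mn^{-4}$ each, which has norm $o(1)$.

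The result is a symmetric matrix $\tilde S\succ-I$ with zero margins and zero diagonal blocks, equal to $-1/m_0$ on the edges between different sets $U_l$. Then
\[
Z=I+\tilde S+\frac1{m_0}\Big(J-\sum_l\bone_{U_l}\bone_{U_l}^T\Big)
\]
satisfies \eqref{c1}--\eqref{c3} with $\kappa=m_0$.
\end{proof}

\section{Certificates when $p$ tends to one}\label{sec:sparse}

\begin{proposition}\label{prop:sparse}
Suppose $q\to0$, $qm=\Omega(\log n)$ and $k\le(1-\eps)\Psi(p)m$. Then w.h.p.\ there is a certificate on a set that omits $o(m)$ vertices.
\end{proposition}

Let $H$ be the complement of $G$, a random $k$-partite graph with edge probability $q$. Put
\[
D=qm,\qquad L=\lfloor\sqrt D\rfloor,\qquad D_1=D^{1/3},\qquad D_0=D-LD_1,\qquad\delta=D^{-1/3}.
\]
Then $D_0\sim D$, and $k\le(1-\eps/2)D/4$ by \eqref{eq:psiprop}. Let $H_0,\ldots,H_L$ be independent random $k$-partite graphs, with edge probability $D_0/m$ for $H_0$ and $D_1/m$ for the others. Their union has edge probability at most $q$, so it can be coupled to lie inside $H$. It is therefore enough to find a certificate supported on this union and the diagonal. The graph $H_0$ supplies the main term, and $H_1,\ldots,H_L$ correct its margins.

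\subsection{The core}

We first discard vertices of atypical degree, by a peeling argument as in~\cite{AK}. Write $\deg_j(v,T)$ for the number of $H_j$-neighbors of $v$ in $T$. Call $v\in\cc_a$ \emph{good for} a set $T$ if, for all $b\ne a$ and all $1\le j\le L$,
\begin{align*}
\deg_0(v,T\cap\cc_b)&\ge(1-2\delta)D_0,&\deg_0(v,\cc_b)&\le(1+\delta)D_0,\\
\deg_j(v,T\cap\cc_b)&\ge D_1/2,&\deg_j(v,\cc_b)&\le2D_1.
\end{align*}
This property is preserved when $T$ grows. So there is a unique largest set $U$ all of whose vertices are good for $U$. We call it the \emph{core}.

\begin{lemma}\label{lem:core}
W.h.p.\ the following hold.
\begin{itemize}
\item[(i)] $|\V\setminus U|\le2m/D^2$.
\item[(ii)] For all $a<b$ and $j\ge1$, every set $T$ of at most half the vertices of the bipartite graph $H_j[U_a,U_b]$ has at least $D_1|T|/400$ edges to its complement in that graph.
\end{itemize}
\end{lemma}

\begin{proof}
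(i) Let $B$ be the set of vertices whose degree into some other clique lies outside $[(1-\delta)D_0,(1+\delta)D_0]$ in $H_0$, or outside $[3D_1/4,2D_1]$ in some $H_j$ with $j\ge1$. By Chernoff's bound, $\EE|B|\le mD^3\exp(-\Omega(D^{1/3}))$. So w.h.p.\ $|B|\le t:=\lfloor m/D^2\rfloor$. If $t=0$, then $U=\V$.

Otherwise remove $B$, and then repeatedly remove a vertex that is not good for the remaining set. Each such vertex has at least $D_1/4$ neighbors in $H$ among those removed before it. If this continues for $t$ steps, some set of $2t$ vertices spans at least $tD_1/4$ edges of $H$. Since $n/t\le D^3$ and $tq\le1/D$, this has probability at most
\[
\Big[\Big(\frac{en}{2t}\Big)^2\Big(\frac{8etq}{D_1}\Big)^{D_1/4}\Big]^t=o(1).
\]
The set left when the process stops is contained in the core.

(ii) There are at most $m^3$ triples $(a,b,j)$. For each, the probability that some $T\subseteq\cc_a\cup\cc_b$ with $1\le|T|\le m/100$ spans at least $D_1|T|/8$ edges of $H_j$ is at most
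\[
\sum_{1\le s\le m/100}\Big[\frac{2em}s\Big(\frac{2es}m\Big)^{D_1/8}\Big]^s=O(m^{-5}).
\]
Degrees in $H_j[U_a,U_b]$ are at least $D_1/2$, so (ii) follows for $|T|\le m/100$.

For larger $T$, part (i) implies that at least $m^2/200$ pairs of $U_a\times U_b$ have exactly one end in $T$. There are $9^m$ pairs of disjoint subsets of $\cc_a\cup\cc_b$. By Chernoff's bound, a pair with at least $m^2/200$ potential edges between its members has fewer than $D_1m/400$ such edges in $H_j$ with probability at most $e^{-D_1m/1600}$. A union bound finishes the proof.
\end{proof}

The core depends on all of $\omega=(H_0,\ldots,H_L)$. The next lemma recovers the independence we need. For every $a<b$ and $j\ge1$, take independent uniform permutations of $U_a$ and of $U_b$, and use them to relabel these vertices in the bipartite graph $H_j[\cc_a,\cc_b]$ alone. Call the resulting configuration $\omega'$.

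\begin{lemma}\label{lem:relabel}
The configuration $\omega'$ has the same core as $\omega$, and the same distribution.
\end{lemma}

\begin{proof}
In each relabeled graph, a core vertex inherits its degrees from a core vertex of the same clique. So all vertices of $U$ remain good for $U$, and the new core $U'$ contains $U$. For $v\notin U$, the degrees into $\cc_b$ and into $U'\cap\cc_b$ are unchanged. So every vertex of $U'$ was already good for $U'$ in $\omega$, and $U'=U$. Each fixed choice of permutations is thus a bijection of the configurations with core $U$. It preserves probabilities, because it preserves the number of edges of every $H_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

By Lemma~\ref{lem:relabel}, we may construct the certificate for $\omega'$. Condition on a configuration $\omega$ that satisfies Lemma~\ref{lem:core}. Then $U$ and $H_0$ are fixed. The graphs $H_j[U_a,U_b]$ of $\omega'$ are independent and uniformly relabeled, and they still satisfy Lemma~\ref{lem:core}(ii).

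For $v\in U_a$ let $z_v=m/|U_a|=1+O(D^{-2})$. We look for a certificate of the form
\[
Z=\operatorname{diag}(z)+\frac{H_0[U]}{D_0}+\Delta,
\]
where $\Delta$ is symmetric and supported on $H_1\cup\cdots\cup H_L$. Condition \eqref{c1} is then automatic. Condition \eqref{c2} with $\kappa=m$ asks that, for $a<b$, the block $\Delta_{ab}$ have row and column sums
\[
r_v=z_v-\frac{\deg_0(v,U_b)}{D_0}\quad(v\in U_a),\qquad r'_u=z_u-\frac{\deg_0(u,U_a)}{D_0}\quad(u\in U_b).
\]
These numbers are at most $3\delta$ in absolute value, and $r$ and $r'$ have the same total.

\paragraph{Routing the margins.} Let $\bar r$ be the mean of $r'$, and split the pair $(r,r')$ as $(r,\bar r\bone)+(0,r'-\bar r\bone)$. View either part as supplies on $U_a$ and demands on $U_b$. They are balanced, so the net supply of a vertex set is at most $6\delta$ times the smaller of its size and the size of its complement. By Lemma~\ref{lem:core}(ii) and the max-flow min-cut theorem, each part is realized by a real matrix supported on $H_j[U_a,U_b]$ with entries at most $2400\delta/D_1$ in absolute value. Degrees are at most $2D_1$, so any such matrix has norm at most $C\delta$.

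Among these matrices, let $F'$ (for the first part) and $F''$ (for the second) be the ones of least Frobenius norm. They are unique by convexity. Put
\[
F^j_{ab}=F'+F'',\qquad\Delta_{ab}=\frac1L\sum_{j=1}^LF^j_{ab}.
\]
Now \eqref{c2} holds.

The column sums prescribed for $F'$ are constant. So relabeling $U_b$ in the graph permutes the columns of $F'$, and $\EE F'$ has identical columns. In the same way $\EE F''$ has identical rows. If $P_a$ denotes the diagonal block of $P$ on $U_a$, it follows that $\EE[P_aF^j_{ab}P_b]=0$.

\paragraph{Bounding the correction.} The matrix $P\Delta P$ is thus a sum of independent centered symmetric matrices $Y_{abj}$. The only nonzero blocks of $Y_{abj}$ are $P_aF^j_{ab}P_b/L$ and its transpose, which have norm at most $\beta=C\delta/L$. We compare with a scalar random matrix, in the spirit of~\cite{BvH}.

Let $\epsilon_{abj}$ be independent uniform signs, and let $\Gamma$ be the symmetric $k\times k$ matrix with zero diagonal and $\Gamma_{ab}=\sum_j\epsilon_{abj}$. Symmetrize, and expand the trace along closed walks on $\{1,\ldots,k\}$. Every product of signs has expectation $0$ or $1$, and every product of $2h$ blocks has trace at most $m\beta^{2h}$ in absolute value. Hence
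\[
\EE\tr(P\Delta P)^{2h}\le4^h\,\EE\tr\Big(\sum\epsilon_{abj}Y_{abj}\Big)^{2h}\le4^hm\beta^{2h}\,\EE\tr\Gamma^{2h}\le n\big(C\beta^2L(k+h)\big)^h.
\]
The last step uses $\PP(\|\Gamma\|>C\sqrt L(\sqrt k+s))\le2e^{-s^2}$, which follows from Hoeffding's inequality and a net of the unit sphere. Take $h=\lceil\log n\rceil$. Since $k+h=O(D)$, Markov's inequality gives, w.h.p.,
\[
\|P\Delta P\|\le C\delta\sqrt{D/L}=O(D^{-1/12})=o(1).
\]

\paragraph{Concluding the proof.} By (F1), w.h.p.
\[
\frac{\|H_0-\EE H_0\|}{D_0}\le\Big(2+\frac\eps4\Big)\sqrt{\frac k{D_0}}+o(1)\le1-\frac\eps{10},
\]
where $\EE H_0$ is the unconditional mean. Extend $x\in\N$ by zero to $\V$. It sums to zero on every clique, so $x^T(\EE H_0)x=0$. Since $z_v\ge1$, we get $x^TZx\ge(\eps/10-o(1))\|x\|^2$. This is \eqref{c3}.\qed

\section{The threshold for planted instances}\label{sec:final}

We now prove Result~\ref{res:main}. It suffices to prove each assertion along some further subsequence of any given subsequence. So we may assume that $p$, $k/\log n$ and
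\[
\mu=n(k-1)p^m
\]
converge in $[0,\infty]$, and we may pass to a subsequence again after changing $p$.

\begin{lemma}\label{lem:poisson}
The probability that there is no movable vertex is $e^{-\mu}+o(1)$.
\end{lemma}

\begin{proof}
Count the pairs $(v,b)$ such that $v\notin\cc_b$ is adjacent to all of $\cc_b$. The mean of this count is $\mu$, which settles the case $\mu\to0$. Suppose $\mu\to\mu_0\in(0,\infty)$. Then $m\log(1/p)=O(\log n)$, so $p\to1$. Any $j$ distinct pairs $(v,b)$ require between $jm-j^2$ and $jm$ edges. So the $j$-th factorial moment tends to $\mu_0^j$, and the count is asymptotically Poisson. The case $\mu\to\infty$ follows by monotonicity in $p$.
\end{proof}

\subsection{Proof of Result~\ref{res:main}(i)}

\paragraph{Existence of a certificate.} Suppose that $qm\ge c_1\log n$ for a constant $c_1>0$. We claim that w.h.p.\ there is a certificate on a set $U$ that omits $o(m)$ vertices of each clique. A certificate remains valid when edges between cliques are deleted. So we may increase $p$ until one of the inequalities $k\le(1-\eps)\Psi(p)m$ and $qm\ge c_1\log n$ becomes an equality. If the new $p$ tends to one, Proposition~\ref{prop:sparse} applies. Otherwise the first inequality is the tight one, and Proposition~\ref{prop:dense} applies. This proves the claim.

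If $k\ge c_0\log n$, then $qm=\Omega(\log n)$ by \eqref{eq:psiprop}. Weak recovery then follows from Lemma~\ref{lem:cert}.

\paragraph{Reaching every vertex.} If $\mu\to\infty$, then w.h.p.\ there is a movable vertex and strong recovery fails, as claimed. So assume that $\mu\le K$ for a constant $K\ge1$. Then $qm=\Omega(\log n)$, and w.h.p.\ we have a certificate on a set $U$ as above. Let $B$ be the complement of the closure of $U$. By Lemmas~\ref{lem:cert}, \ref{lem:closure} and~\ref{lem:poisson}, it remains to show that w.h.p.\ either $B$ is empty or some vertex is movable.

If $q$ is bounded away from zero, then w.h.p.\ every vertex has at least $qm/2$ non-neighbors in every other clique, so $B$ is empty.

Now let $q\to0$, so that $k\le m$ and $m\ge\sqrt n$. Suppose that $|B|=t\ge1$ and that no vertex is movable. The set $B$ contains at most $\theta m$ vertices of each clique, where $\theta=\min\{t/m,1/10\}$. For each $v\in B$ there is a clique $\cc_{b(v)}\not\ni v$ such that $v$ is adjacent to all of $\cc_{b(v)}\setminus B$. Since $v$ is not movable, $B$ also contains a non-edge. For a fixed set $B$ and a fixed map $b$, these $t+1$ events concern disjoint sets of vertex pairs. A union bound therefore gives probability at most
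\[
\sum_{t\ge1}\binom nt(k-1)^t\,p^{(1-\theta)mt}\,t^2q\le q\sum_{t\ge1}t^2\Big(\frac{eKn^{2\theta}}t\Big)^t.
\]
If $t\le m/\log n$, then $n^{2\theta}\le e^2$. Otherwise $n^{2\theta}\le n^{1/5}\le\sqrt t$. So the last sum is bounded, and the probability is $O(q)=o(1)$.\qed

\subsection{Proof of Result~\ref{res:main}(ii)}

Suppose first that $k=o(\log n)$. Then $\Psi(p)\le k/m\to0$, so $q\to0$ and $qm=O(k)=o(\log n)$. Hence $\mu\to\infty$, and strong recovery fails w.h.p.\ by Lemma~\ref{lem:poisson}.

Now let $k=\Omega(\log n)$. We show that $\lt(G)<k$ w.h.p. The planted graph contains a copy $G_0$ of $G(n,p)$, and deleting edges cannot decrease $\lt$. So it suffices to bound $\lt(G_0)$, and we may decrease $p$ until $k=(1+\eps)\Psi(p)m$. Then
\[
\sqrt{n\Psi(p)}=k/\sqrt{1+\eps}.
\]

If $p\to0$, then $np\asymp m^2$. For $A=G_0/p$ we have $tI+A-J=(t-1)I+(G_0-\EE G_0)/p$. By (F1) and \eqref{eq:psiprop}, w.h.p.
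\[
\lt(G_0)\le1+(2+o(1))\sqrt{n/p}=(1+o(1))\sqrt{n\Psi(p)}<k.
\]

Otherwise $p$ is bounded away from zero. The complement $H\sim G(n,q)$ of $G_0$ then has $d:=nq\asymp n\Psi(p)\asymp k^2$. Apply Theorem~\ref{thm:witness} to $H$ with $\eps/4$. Since $\Psi(q)=1/\Psi(p)$, we obtain a set $U$ and a matrix $S\succeq-I$ with zero diagonal that equals $-1/\ell$ on the non-edges of $G_0[U]$, where
\[
\ell=\frac k{\sqrt{(1+\eps)(1-\eps/4)}}=(1-\Omega(1))k.
\]
The matrix $X=\ell(I+S)$ is feasible for \eqref{P} on $G_0[U]$ with $t=\ell+1$.

The set $B=\V\setminus U$ has at most $d^{1/4}/q$ vertices. Put $a=d^{1/3}$. The probability that some set of $s\le d^{1/4}/q$ vertices spans at least $as$ edges of $H$ is at most
\[
\sum_{1\le s\le d^{1/4}/q}\Big[\frac{en}s\Big(\frac{esq}{2a}\Big)^a\Big]^s\le\sum_{s\ge1}\big(8d\,2^{-a}\big)^s=o(1).
\]
So w.h.p.\ every subgraph of $H[B]$ has a vertex of degree less than $2a$. Greedy coloring then covers $G_0[B]$ by at most $2a+1$ cliques. The function $\lt$ is additive over disjoint unions~\cite{Knuth}, so deleting the edges between $U$ and $B$ gives
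\[
\lt(G_0)\le\lt(G_0[U])+\lt(G_0[B])\le\ell+2a+2=\ell+O(k^{2/3})<k.
\]
This completes the proof of Result~\ref{res:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:unequal}]
Fix $m$ vertices in each clique, and let $U$ be their union. By Result~\ref{res:main}(i), strong recovery holds for $G[U]$ w.h.p. A feasible solution for $G$ restricts to one for $G[U]$ with the same value. So $\lt(G)=k$, and every optimal $X$ agrees with $\xc$ on $U$. With probability at least $1-nkp^m$, every vertex has a non-neighbor in $U_b$ for each clique $\cc_b$ other than its own. Lemma~\ref{lem:closure} then gives $X=\xc$.
\end{proof}

\section{Future directions}

Several cases remain open. For unequal clique sizes, Corollary~\ref{cor:unequal} is only a sufficient condition. We have not treated cliques smaller than $(\log n)^7$, and for $k=o(\log n)$ we have located the threshold for strong recovery but not for weak recovery. Our proof does not give the width of the transition around $k=\Psi(p)m$. Finally, the best constant in Result~\ref{res:det} lies between $1/(k+1)$ and $1/k$, and we do not know its value.

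\end{document}
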